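# An Elementary Proof of Statistical Convergence for Low-Rank Multimarginal Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit low-rank formulation of multimarginal optimal transport can be estimated from $n$ samples per marginal at rate $n^{-1/2}$. Existing proofs rely on chaining, through VC dimension or through Kantorovich duality and covering numbers. We give a short proof that needs none of these tools. A labelling of the sample is transferred to the population one point at a time, using only convexity, and McDiarmid's inequality concludes. The resulting bound has explicit constants and does not depend on the dimension.

## 1 Introduction

Averaging or aligning $d$ distributions leads to Multimarginal Optimal Transport (MOT), whose value converges slowly when the distributions are sampled in high dimension. Clément-Cottuz, Gasso and Bérar (2026), cited below as CGB, route all the mass through $r$ hubs. Their Theorem 4.4, which we take as their main theorem, states that the resulting problem, eCPMOT, converges at a parametric rate. In dimension $m$, each marginal contributes an error of order $\sqrt{r^3m\log r/n}$.

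One route to this result studies the cells of an optimal transport to $r$ points. CGB follow it by invoking Theorem 4 of Forrow et al. (2019), whose proof combines Gaussian averages, a VC bound for polyhedra and chaining.

Another route goes through the dual problem. Portales, Pauwels and Cazelles (2025) bound the Kantorovich potentials, cover the resulting function class and apply an entropy integral. They obtain $\sqrt{rm/n}$ in expectation, which gives the theorem after a concentration step. This is the simplest earlier proof we know of.

In this work we stay with transport plans. The cost of a plan depends only on the mass and the first two moments of each of its $r$ classes. The moments that the population can realize form a convex set, and repeated use of Jensen's inequality shows that every labelling of the sample has moments close to that set.

The idea of replacing one variable at a time by random signs comes from proofs of the contraction principle (Ledoux and Talagrand, 1991; Meir and Zhang, 2003). Our Lemma A.2 is a primal counterpart of the vector contraction inequality of Maurer (2016), which gives the rate $r/\sqrt n$ for $k$-means first proved by Biau, Devroye and Lugosi (2008). Applying that inequality here would require duality, bounds on potentials and symmetrization, and its proof uses Khintchine's inequality. The primal argument avoids these separate steps. Our convex set is a variant of the lift zonoid (Koshevoy and Mosler, 1998), and the easy half of our estimate is in the spirit of the one-sided bound of Scetbon and Cuturi (2022).

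Our contributions are the following:

- We prove the statistical convergence theorem at full strength, with $r^2$ in place of $r^3m\log r$ (Section 4.3). The whole proof is Appendix A.4, which uses nothing from CGB.
- For completeness, we derive the approximation bounds and the other two theorems of CGB in a few lines each (Sections 3 and 4.2). The underlying constructions are theirs.

## 2 Multimarginal Optimal Transport

### 2.1 Notations and tools

Throughout, $d\ge2$, $[r]=\{1,\dots,r\}$, and $\Delta_r$ is the probability simplex. Besides Jensen's inequality, we use one outside result.

**Bounded differences** (McDiarmid, 1989). Let $f$ be a measurable function of $n$ independent variables that changes by at most $b$ when one variable is changed. For $\gamma\in(0,1)$, with probability at least $1-\gamma$,
$$f\le \mathbb Ef+b\sqrt{n\log(1/\gamma)/2}.$$

### 2.2 Plans and labellings

A plan $\mathcal T$ for $\mathbf a=(a^{(1)},\dots,a^{(d)})$ is the law of a tuple $(X^{(1)},\dots,X^{(d)})$ with $X^{(k)}\sim a^{(k)}$. For a cost $\mathcal C\ge 0$, MOT is the minimum of $\langle\mathcal C,\mathcal T\rangle=\mathbb E\,\mathcal C(X^{(1)},\dots,X^{(d)})$ over all plans.

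A *labelling* of a measure $a$ is a random pair $(X,S)$ with $X\sim a$ and $S\in[r]$. Its *weights* $g\in\Delta_r$ are the law of $S$. Labellings with weights $g$ are the couplings $Q\in\Pi(a,g)$ of CGB.

## 3 Low-rank plans

All proofs are in Appendix A. In this section the marginals are finitely supported.

A plan has nonnegative CP rank at most $r$ if its coordinates are independent given a label $S\in[r]$. It has a nonnegative Tucker decomposition with ranks $\mathbf r=(r_k)$ if its coordinates are independent given labels $S_k\in[r_k]$, and the conditional law of $X^{(k)}$ depends on $S_k$ only. Minimizing over these plans defines $\mathrm{CPMOT}_r$ and $\mathrm{TuckerMOT}_{\mathbf r}$. We assume $\min_k r_k\ge r$, so that $\mathrm{MOT}\le\mathrm{TuckerMOT}_{\mathbf r}\le\mathrm{CPMOT}_r$.

**Property 3.1** (CGB, Property 3.4). *If an optimal plan has nonnegative CP rank $R\ge r\ge2$, then*
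$$\mathrm{TuckerMOT}_{\mathbf r}-\mathrm{MOT}\le\|\mathcal C\|_\infty\Big(1-\frac{r-1}{R}\Big)\le\|\mathcal C\|_\infty\ln\frac R{r-1}.$$

Let $\mathcal N_j(\mathcal W)$ be the infimum of the radii for which $2^j$ balls cover $\mathcal W$.

**Property 3.2** (CGB, Property 3.5). *If $\mathcal C$ is $L$-Lipschitz in each variable, then*
$$\mathrm{TuckerMOT}_{\mathbf r}-\mathrm{MOT}\le 2dL\max_k\mathcal N_{\lfloor\log_2 r\rfloor}(\operatorname{supp}a^{(k)}).$$

CGB state the weaker bound with $\lfloor r^{1/d}\rfloor$ in place of $r$ on the right. Both constructions go back to Scetbon and Cuturi (2022).

## 4 Pairwise costs

### 4.1 Explicit CPMOT

Let $\mathcal C=\sum_{k<l}\|\varphi(x^{(k)})-\varphi(x^{(l)})\|^2$, where $\varphi$ is a continuous map into a separable real Hilbert space $\mathcal H$. We replace each measure by its image under $\varphi$. For weights $g\in\Delta_r$ and hubs $z\in\mathcal H^r$, set
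$$W(a;g,z)=\inf\big\{\mathbb E\|X-z_S\|^2:\ (X,S)\text{ is a labelling of }a\text{ with weights }g\big\}.$$
The explicit problem of CGB is
$$\mathrm{eCPMOT}_r(\mathbf a)=d\,\inf_{g,z}\sum_{k=1}^dW(a^{(k)};g,z).\tag{1}$$
They require positive weights. This gives the same infimum, since an unused hub can be placed on a used one and share its mass.

### 4.2 Optimality gap

For a CP plan $\mathcal T$ with label $S\sim g$, let $\mu_s^{(k)}=\mathbb E[X^{(k)}\mid S=s]$ and $\bar\mu_s=\frac1d\sum_k\mu_s^{(k)}$. Define
$$V(\mathcal T)=\sum_k\mathbb E\|X^{(k)}-\mu_S^{(k)}\|^2,\qquad B(\mathcal T)=\sum_{k<l}\mathbb E\|\mu_S^{(k)}-\mu_S^{(l)}\|^2 .$$

**Theorem 4.1** (CGB, Theorems 4.1 and 4.2). *For all hubs $z$,*
$$\langle\mathcal C,\mathcal T\rangle=(d-1)V+B,\qquad d\sum_k\mathbb E\|X^{(k)}-z_S\|^2=dV+B+d^2\,\mathbb E\|z_S-\bar\mu_S\|^2 .$$
*Hence $\mathrm{eCPMOT}_r=\inf_{\mathcal T}\big(\langle\mathcal C,\mathcal T\rangle+V(\mathcal T)\big)\ge\mathrm{CPMOT}_r$, the infimum being over CP plans with $r$ labels.*

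### 4.3 Statistical convergence

Let $\mathbb B$ be the closed unit ball of $\mathcal H$. Let $\hat a^{(k)}$ be the empirical measure of $n_k$ i.i.d. samples from $a^{(k)}$. The $d$ samples need not be independent of each other.

**Theorem 4.2** (Main theorem). *Let $a^{(1)},\dots,a^{(d)}$ be probability measures on $\mathbb B$, and let $r\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\big|\mathrm{eCPMOT}_r(\hat{\mathbf a})-\mathrm{eCPMOT}_r(\mathbf a)\big|\le d\sum_{k=1}^d\frac{12r+\sqrt{8\log(2d/\delta)}}{\sqrt{n_k}}.$$

**Corollary 4.3** (CGB, Theorem 4.4). *For every $m\ge1$, the right-hand side is at most*
$$19\,d\sum_{k=1}^d\sqrt{\frac{r^3m\log r+\log(d/\delta)}{n_k}}.$$

If the unit ball is instead taken in $\mathbb R^m$, before applying $\varphi$, then $\|\varphi\|$ has a finite maximum $\rho$ on it. By scaling, both bounds hold with an extra factor $\rho^2$, even when $\mathcal H$ is infinite-dimensional.

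## 5 Conclusion

The parametric rate of eCPMOT follows from convexity, a second moment computation and bounded differences. We do not claim that the dependence on $r$ is optimal. When $m$ is much smaller than $r$, the bound of Portales et al. (2025) is sharper than ours.

## A Proof details

### A.1 Proof of Property 3.1

The $R-r+1$ least likely labels of the optimal plan form an event of probability at most $1-(r-1)/R$. On this event, redraw the coordinates independently from their conditional laws given the event. This keeps the marginals, leaves $r$ labels, and raises the cost by at most $\|\mathcal C\|_\infty$ times that probability. Finally, $1-t\le\ln(1/t)$ for $t>0$. ∎

### A.2 Proof of Property 3.2

Take $\eta$ larger than the maximum in the statement, and split each support into at most $r$ cells of diameter at most $2\eta$. Draw a tuple from an optimal plan and let $S_k$ be the cell of its $k$-th coordinate. Redraw each coordinate independently from $a^{(k)}$ conditioned on $S_k$. The result is a Tucker plan with the same marginals. Each coordinate has moved by at most $2\eta$, so the cost has risen by at most $2dL\eta$. ∎

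### A.3 Proof of Theorem 4.1

Condition on $S=s$ and let $\sigma_k^2$ be the conditional variance of $X^{(k)}$. The conditional means of $\|X^{(k)}-X^{(l)}\|^2$ and $\|X^{(k)}-z_s\|^2$ are $\sigma_k^2+\sigma_l^2+\|\mu_s^{(k)}-\mu_s^{(l)}\|^2$ and $\sigma_k^2+\|\mu_s^{(k)}-z_s\|^2$. Both identities follow by summing and using
$$d\sum_k\|\mu_s^{(k)}-z_s\|^2=\sum_{k<l}\|\mu_s^{(k)}-\mu_s^{(l)}\|^2+d^2\|z_s-\bar\mu_s\|^2 .$$
Any $d$ labellings with common weights glue into a CP plan, and the best hubs are $z=\bar\mu$. This gives the last claim. ∎

### A.4 Proof of Theorem 4.2

Projecting a hub onto $\mathbb B$ does not increase its distance to any point of $\mathbb B$. We therefore restrict (1) to $z\in\mathbb B^r$, so that all costs $\|x-z_s\|^2$ lie in $[0,4]$.

Until the last paragraph we consider a single measure $a$, with samples $X_1,\dots,X_n$ and empirical measure $\hat a$. A labelling of $\hat a$ is described by a row-stochastic matrix $(p_{is})$, where $p_{is}$ is the probability that $X_i$ receives label $s$.

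**Moments.** Equip $\mathcal M=(\mathbb R\times\mathcal H\times\mathbb R)^r$ with the norm
$$\big\|(\alpha_s,v_s,\beta_s)_{s\le r}\big\|_*=\sum_{s}\big(3|\alpha_s|+2\|v_s\|+|\beta_s|\big).$$
Let $\xi_s(x)\in\mathcal M$ have $(1,x,\|x\|^2)$ in slot $s$ and zero elsewhere. The *moment* of a labelling $(X,S)$ is $\mathbb E\,\xi_S(X)$. Let $K\subset\mathcal M$ be the set of moments of labellings of $a$. It is convex, because two labellings can be mixed by a coin toss.

Suppose $M_1,\dots,M_n\in\mathcal M$ are independent and centered, and each of their $3r$ components has second moment at most $1$. Each component of their sum then has second moment at most $n$, so
$$\mathbb E\Big\|\sum_iM_i\Big\|_*\le6r\sqrt n.\tag{2}$$

**Lemma A.1.** *Let $(X,S)$ and $(X',S')$ be labellings of two measures $b$ and $b'$ on $\mathbb B$, with moments $M$ and $M'$. If $S\sim g$, then for all $z\in\mathbb B^r$,*
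$$W(b';g,z)\le\mathbb E\|X-z_S\|^2+\|M'-M\|_* .$$

*Proof.* Write $M'-M=(\alpha_s,v_s,\beta_s)_s$. Expanding the squares gives
$$\mathbb E\|X'-z_{S'}\|^2-\mathbb E\|X-z_S\|^2=\sum_s\big(\alpha_s\|z_s\|^2-2\langle v_s,z_s\rangle+\beta_s\big)\le\sum_s\big(|\alpha_s|+2\|v_s\|+|\beta_s|\big).$$
Since $\alpha_s=\mathbb P(S'=s)-g_s$, we can give $S'$ the law $g$ by relabelling a mass $\frac12\sum_s|\alpha_s|$. This costs at most $4$ per unit of mass, hence at most $2\sum_s|\alpha_s|$ in total. ∎

The next lemma is the core of the proof. Distances are taken in the norm $\|\cdot\|_*$.

**Lemma A.2.**
$$\mathbb E\max_{s_1,\dots,s_n\in[r]}\operatorname{dist}\Big(\frac1n\sum_{i=1}^n\xi_{s_i}(X_i),\,K\Big)\le\frac{12r}{\sqrt n}.$$

*Proof.* For $0\le j\le n$ and $y\in\mathcal M$, write $jK=\{ju:u\in K\}$ and define
$$D_j(y)=\max_{s_1,\dots,s_j}\operatorname{dist}\Big(y+\sum_{i\le j}\xi_{s_i}(X_i),\ jK\Big).$$
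This is a convex Lipschitz function of $y$, and $D_0(y)=\|y\|_*$. Let $N_i=\sum_s\epsilon_{is}\,\xi_s(X_i)$, where the $\epsilon_{is}$ are independent uniform signs, independent of the sample. We claim that for fixed $y$ and fixed $X_1,\dots,X_{j-1}$,
$$\mathbb E\,D_j(y)\le\mathbb E\,D_{j-1}(y+2N_j).\tag{3}$$

Let $S$ be the label $s_j$ in the lexicographically first maximizer of $D_j(y)$, and put $Y=\xi_S(X_j)$. With everything else fixed, $S$ is a measurable function of $X_j$. *The pair $(X_j,S)$ is therefore itself a labelling of the population $a$*, and so $\mathbb EY\in K$. By convexity, $(j-1)K+\mathbb EY\subset jK$. Hence
$$D_j(y)\le\Phi(Y-\mathbb EY),\qquad\text{where }\Phi(u)=D_{j-1}(y+u).$$
The function $\Phi$ is fixed and convex, so
$$\mathbb E\,\Phi(Y-\mathbb EY)\le\tfrac12\mathbb E\,\Phi(2Y)+\tfrac12\Phi(-2\,\mathbb EY)\le\mathbb E\,\Phi(2\epsilon_{jS}Y)\le\mathbb E\,\Phi(2N_j).$$
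All three steps are Jensen's inequality. The second uses that $\epsilon_{jS}$ is a uniform sign independent of $X_j$. The third uses $\epsilon_{jS}Y=\mathbb E[N_j\mid X_j,\epsilon_{jS}]$. This proves (3).

Apply (3) for $j=n,\dots,1$, conditionally on $X_1,\dots,X_{j-1}$ and on $y=2\sum_{i>j}N_i$. These variables are independent of $(X_j,N_j)$. Together with (2), this gives
$$\mathbb E\,D_n(0)\le2\,\mathbb E\Big\|\sum_iN_i\Big\|_*\le12r\sqrt n .$$
Dividing by $n$ proves the lemma. ∎

**Lower deviation.** Let
$$\Lambda=\sup_{g\in\Delta_r,\ z\in\mathbb B^r}\big[W(a;g,z)-W(\hat a;g,z)\big].$$
The moment of a labelling of $\hat a$ is a convex combination of the vectors $\frac1n\sum_i\xi_{s_i}(X_i)$. Its distance to the convex set $K$ is therefore at most the maximum in Lemma A.2. By Lemma A.1 with $b=\hat a$ and $b'=a$, that maximum also bounds $\Lambda$. Thus $\mathbb E\Lambda\le12r/\sqrt n$.

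**Upper deviation.** For fixed $(g,z)$, let $U=W(\hat a;g,z)-W(a;g,z)$. Take any labelling $(X,S)$ of $a$ with weights $g$ and moment $M$, and realize the sample through $n$ independent copies $(X_i,S_i)$. These copies label $\hat a$, with moment $\hat M=\frac1n\sum_i\xi_{S_i}(X_i)$. Lemma A.1 and (2) give
$$\mathbb E\,W(\hat a;g,z)\le\mathbb E\|X-z_S\|^2+\mathbb E\|\hat M-M\|_*\le\mathbb E\|X-z_S\|^2+\frac{6r}{\sqrt n}.$$
Taking the infimum over labellings yields $\mathbb EU\le6r/\sqrt n$.

**Concentration.** The quantity $W(\hat a;g,z)$ is the minimum of $\frac1n\sum_{i,s}p_{is}\|X_i-z_s\|^2$ over row-stochastic matrices with column averages $g$. This set of matrices does not depend on the sample. So $\Lambda$ and $U$ are Lipschitz functions of the sample, and they change by at most $4/n$ when one point is changed.

Now return to the $d$ marginals. Before sampling, choose $(g^\star,z^\star)$ such that $\sum_kW(a^{(k)};g^\star,z^\star)$ is within $\sum_k6r/\sqrt{n_k}$ of its infimum. Let $\Lambda_k$ and $U_k$ be the deviations of the $k$-th marginal, with $U_k$ taken at $(g^\star,z^\star)$. By (1),
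$$-\sum_k\Lambda_k\le\frac{\mathrm{eCPMOT}_r(\hat{\mathbf a})-\mathrm{eCPMOT}_r(\mathbf a)}{d}\le\sum_k\Big(U_k+\frac{6r}{\sqrt{n_k}}\Big).$$
Each of the $2d$ variables $\Lambda_k$ and $U_k+6r/\sqrt{n_k}$ has mean at most $12r/\sqrt{n_k}$. By McDiarmid's inequality, each exceeds its mean by more than $\sqrt{8\log(2d/\delta)/n_k}$ with probability at most $\delta/(2d)$. A union bound completes the proof. ∎

### A.5 Proof of Corollary 4.3

Let $A=r^3m\log r+\log(d/\delta)$. We have $A\ge r^2\log2$, by the first term when $r\ge2$ and by the second when $r=1$. Since $d\ge2$, we also have $\log(2d/\delta)\le2A$. Hence
$$12r+\sqrt{8\log(2d/\delta)}\le\Big(\frac{12}{\sqrt{\log2}}+4\Big)\sqrt A\le19\sqrt A.\qquad∎$$
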